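\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TV}{d_{\rm TV}}
\allowdisplaybreaks

\begin{document}

\title{Nearly minimax tests for weak separability in covariance operators of Gaussian random surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariance operator of a random surface is called weakly separable if it has an eigenbasis of product form. This relaxation of separability underlies principal component methods for two-way data. In this paper we determine how many observations are needed to test it. We consider independent Gaussian surfaces on a $p\times q$ grid, $p\ge q\ge2$, whose covariance has operator norm at most one, and alternatives at Hilbert-Schmidt distance at least $\delta\sqrt{pq}$ from the hypothesis. For $\delta$ between $p^{-1/4}$ and a small constant, the minimax sample size is
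$$\delta^{-2}\max\big\{\sqrt{p/q},\ \min\{\sqrt q,\ p/q\}\big\},$$
up to a factor of order $(\log p)^3$. For fixed $\delta$ a bounded number of square surfaces suffices, however fine the grid. Moreover, the sample size is not monotone in $q$. Up to logarithms it falls from $p^{1/2}$ to $p^{1/4}$, rises to $p^{1/3}$ and then falls to a constant. The tests need neither eigenvalue gaps nor a choice of principal components. They involve non-convex optimization, and no claim is made about their computational cost.
\end{abstract}

\section{Introduction}\label{sec1}

Spectrograms, brain images and space-time fields are recorded on large grids, while the number of replications is often small. Their covariance can then be estimated only under structural assumptions. The best known of these is separability, which for a surface $X\in\R^{p\times q}$ with covariance operator $C$ means that
\begin{equation}\label{sep}
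C=C_1\otimes C_2 .
\end{equation}
Tests for \eqref{sep} based on projections were developed by \citet{APT} and \citet{CKR}. \citet{BD} avoided projections by estimating a minimal distance between $C$ and separable operators [see also \citet{DDK}]. High-dimensional grids were recently considered by \citet{MMR}.

Separability is restrictive, and it is clearly rejected for the phonetic data analyzed by \citet{BD}. Many methods, such as the product principal component analysis of \citet{CDM}, rely only on one of its consequences, namely that
\begin{equation}\label{weak}
C=\sum_{j=1}^p\sum_{l=1}^q\lambda_{jl}\,(u_ju_j^\top)\otimes(v_lv_l^\top)
\end{equation}
for some orthonormal bases $(u_j)$ and $(v_l)$ and some numbers $\lambda_{jl}$. \citet{LC} introduced the term \emph{weak separability} for \eqref{weak} and proposed a test. It uses a fixed number of eigenvectors of the marginal covariances, requires the corresponding eigenvalues to be distinct, and is justified for a fixed distribution as the sample size tends to infinity. One-sided versions of \eqref{weak} were studied by \citet{ZOP} and \citet{LHGY}.

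If the columns of $X$ are independent, \eqref{weak} reduces to the model of common principal components of \citet{Flury}, which can be tested by means of commutators [see \citet{XDM}]. For two groups, \citet{TM} obtained a test that is consistent for sample sizes of order $p^\gamma$, $1/2<\gamma<1$. To our knowledge it has not been known how many surfaces are needed to test \eqref{weak} when both dimensions are large, which is the situation that the assumption is meant for.

In this paper we answer this question for centered Gaussian surfaces with $0\le C\le I$ and $p\ge q\ge2$. The alternative consists of all such $C$ whose Hilbert-Schmidt distance from \eqref{weak} is at least $\delta\sqrt{pq}$. Alternatives on this scale were also used by \citet{MMR} for the hypothesis \eqref{sep}. We show that for $p^{-1/4}\le\delta\le\delta_0$, where $\delta_0$ is an absolute constant, the minimax sample size is $\psi(p,q)/\delta^2$ up to a factor of order $(\log p)^3$, where
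\begin{equation}\label{psi}
\psi(p,q)=\begin{cases}
\sqrt{p/q}&\text{if } q\le p^{1/2},\\
\sqrt q&\text{if } p^{1/2}\le q\le p^{2/3},\\
p/q&\text{if } p^{2/3}\le q\le p .
\end{cases}
\end{equation}
In the third range it is best to fit the whole model \eqref{weak}. In the other two ranges our test never estimates the basis $(u_j)$. It locates $(v_l)$ and then checks whether the resulting $q$ diagonal blocks of $C$ commute. These two steps account for the terms $\sqrt q$ and $\sqrt{p/q}$, respectively.

The upper bound needs an inequality between commutators and the distance to joint diagonality that does not depend on the number of matrices. The main difficulty lies in the lower bound. A covariance at distance of order $\delta\sqrt{pq}$ from the identity is distinguished from it with $O(\delta^{-2})$ observations [see \citet{CM}], so the usual comparison of a mixture with white noise cannot yield \eqref{psi}. We compare two mixtures instead, and transform one into the other by changing two basis vectors at a time.

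In Section \ref{sec2} we introduce a measure of weak separability and state the main result. The tests are constructed in Section \ref{sec3}, and Section \ref{sec4} contains the lower bounds. The proofs of the auxiliary propositions are given in Appendix \ref{app}.

\section{A measure of weak separability}\label{sec2}

We identify $\R^p\otimes\R^q$ with the space of $p\times q$ matrices and assume $p\ge q\ge2$ throughout. The trace, Hilbert-Schmidt and operator norms are denoted by $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We write $\langle A,B\rangle=\tr(A^\top B)$ and $[A,B]=AB-BA$, and $\TV$ is the total variation distance. The letters $c$ and $K$ stand for small and large positive constants, which may change from line to line. Unless stated otherwise they depend at most on the level $\alpha$.

\subsection{Measuring weak separability}

Following the minimum distance approach of \citet{BD}, we define
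$$D(C)=\min\big\{\|C-C'\|_2^2 \;\big|\; C' \text{ is of the form \eqref{weak}}\big\}.$$
Let $T_2$ be their bilinear map, determined by $T_2(A\otimes B,\Delta)=\langle B,\Delta\rangle A$, and put $C[v]=T_2(C,vv^\top)$. This is the covariance matrix of the vector $Xv$. For an orthonormal basis $V=(v_1,\dots,v_q)$ of $\R^q$ let
$$G(V)=\|C\|_2^2-\sum_{l=1}^q\|C[v_l]\|_2^2 .$$
For symmetric $p\times p$ matrices $A_1,\dots,A_q$ let
$$J(A_1,\dots,A_q)=\min_{(u_j)}\sum_{l=1}^q\sum_{j\ne k}(u_j^\top A_lu_k)^2,\qquad
Q(A_1,\dots,A_q)=\sum_{l,l'=1}^q\big\|[A_l,A_{l'}]\big\|_2^2,$$
where the minimum is taken over all orthonormal bases of $\R^p$. If $A_l=C[v_l]$, we write $J(V)$ and $Q(V)$.

\begin{prop}\label{decomp}
We have $D(C)=\min_V\{G(V)+J(V)\}$. If $C$ is weakly separable, then $G(V)=0$ for some $V$, and $Q(V)=0$ for every $V$.
\end{prop}

\begin{proof}
For fixed bases the best approximation of the form \eqref{weak} is the diagonal of $C$ in the basis $(u_j\otimes v_l)$. The remainder consists of the blocks with $l\ne l'$, whose squared norms add up to $G(V)$, and of the off-diagonal entries of the blocks $C[v_l]$. Under \eqref{weak} all matrices $C[v]$ are diagonal in the basis $(u_j)$.
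\end{proof}

The next result allows us to replace the minimization over $(u_j)$ by the explicit polynomial $Q$. It is proved in Section \ref{a1}.

\begin{prop}\label{stab}
For any number of symmetric $p\times p$ matrices we have
$$J\le(6+4\log p)\sqrt{8\,p\,Q\log p}.$$
\end{prop}

Bounds for almost commuting matrices in the Hilbert-Schmidt norm were given by \citet{Gle}, \citet{FK} and \citet{BK}. They depend on the number of matrices, which in our application may be a power of $p$.

\subsection{The testing problem}

Let $X_1,\dots,X_N$ be independent with distribution $\mathcal N(0,C)$, where $0\le C\le I$. We consider the hypotheses
\begin{equation}\label{hyp}
H_0: D(C)=0\qquad\text{versus}\qquad H_1: D(C)\ge\delta^2pq .
\end{equation}
Fix $\alpha\in(0,1/2)$. We say that a test \emph{solves} \eqref{hyp} if its error probability is at most $\alpha$ for every such $C$ satisfying $H_0$ or $H_1$. Let $N^*(p,q,\delta)$ be the smallest $N$ for which such a test exists.

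\begin{thm}\label{main}
There exist an absolute constant $\delta_0\in(0,1/2]$ and constants $c,K$ depending only on $\alpha$ such that the following holds for $p\ge q\ge2$ and $0<\delta\le\delta_0$, with $\psi$ as in \eqref{psi}.
\begin{itemize}
\item[(a)] $N^*(p,q,\delta)\ge c\,\psi(p,q)/\delta^2$.
\item[(b)] If $\delta\ge p^{-1/4}$, then $N^*(p,q,\delta)\le K(\log p)^3\,\psi(p,q)/\delta^2$.
\item[(c)] If $q\ge\sqrt p\,(\log p)^{3/2}$, then $N^*(p,q,\delta)\le K_\delta\,\psi(p,q)$, where $K_\delta$ depends only on $\alpha$ and $\delta$.
\end{itemize}
\end{thm}

Parts (b) and (c) are proved in Section \ref{sec3}, and part (a) in Section \ref{sec4}.

\begin{Remark}
Fix $\delta\le\delta_0$ and let $p\to\infty$. For $q\asymp p$ the sample size $N^*$ stays bounded. For $q\asymp p^{2/3}$ it has the exact order $p^{1/3}$, and for $q\asymp p^{1/2}$ it is only $p^{1/4+o(1)}$. Hence an increase of $q$ can make the problem easier or harder, in both cases by a power of $p$.
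\end{Remark}

\section{Estimation and upper bounds}\label{sec3}

We form six disjoint groups of $n=\lfloor N/6\rfloor$ observations and denote their empirical second moment operators by $\widehat C_1,\dots,\widehat C_6$. For a fixed operator $M$ we have
\begin{equation}\label{var}
\Var\langle\widehat C_i,M\rangle\le 2\|M\|_2^2/n .
\end{equation}
If $M$ is self-adjoint, the standard tail bound for Gaussian quadratic forms [see Example 2.12 in \citet{BLM}] gives
\begin{equation}\label{bern}
\mathbb P\Big(|\langle\widehat C_i-C,M\rangle|>2\|M\|_2\sqrt{x/n}+2\|M\|_\infty\,x/n\Big)\le2e^{-x}.
\end{equation}
For a fixed operator $C'$ the statistic $\langle\widehat C_1-C',\widehat C_2-C'\rangle$ has mean $\|C-C'\|_2^2$. Applying \eqref{var} to one factor at a time yields
\begin{equation}\label{var2}
\Var\langle\widehat C_1-C',\widehat C_2-C'\rangle\le 4\|C-C'\|_2^2/n+4(pq)^2/n^2 .
\end{equation}

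\subsection{A test based on both bases}

Let $\delta\le1/2$. The orthogonal group of $\R^p$ has an $\epsilon$-net in operator norm with at most $(3/\epsilon)^{p^2}$ elements. We discretize the two bases and the numbers $\lambda_{jl}\in[0,1]$ in \eqref{weak}. This gives a finite set $\mathcal W$ of weakly separable operators between $0$ and $I$ with $\log|\mathcal W|\le Kp^2\log(1/\delta)$, which approximates every $C$ satisfying $H_0$ within $\delta/10$ in operator norm. Let $\widetilde C$ minimize $\|\widehat C_3-C'\|_2$ over $C'\in\mathcal W$. We reject $H_0$ whenever
\begin{equation}\label{test1}
\widehat D_N=\langle\widehat C_1-\widetilde C,\widehat C_2-\widetilde C\rangle>\delta^2pq/2 .
\end{equation}

\begin{thm}\label{up1}
If $0<\delta\le1/2$ and $N\ge K(p/q)\,\delta^{-2}\log(1/\delta)$, then the test \eqref{test1} solves \eqref{hyp}.
\end{thm}

\begin{proof}
Put $R=\|\widetilde C-C\|_2$. Under $H_1$ we always have $R^2\ge\delta^2pq$. Under $H_0$ choose $C^*\in\mathcal W$ with $\|C^*-C\|_2\le R_0:=\delta\sqrt{pq}/10$. By the definition of $\widetilde C$,
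$$R^2\le R_0^2+2\langle\widehat C_3-C,\widetilde C-C^*\rangle .$$
We apply \eqref{bern} to all $M=C'-C^*$ with $C'\in\mathcal W$, noting that $\|M\|_\infty\le1$. Let $x=\log(4|\mathcal W|/\alpha)$ and $b=\sqrt{x/n}$. With probability at least $1-\alpha/2$ we obtain $R^2\le R_0^2+4(R+R_0)b+4b^2$, and hence $R\le R_0+6b\le\delta\sqrt{pq}/2$.

Conditionally on $\widetilde C$ the statistic $\widehat D_N$ has mean $R^2$. Since $n\delta^2\ge K$, it follows from \eqref{var2} and Chebyshev's inequality that $|\widehat D_N-R^2|<\max\{R^2,\delta^2pq\}/4$ with probability at least $1-\alpha/2$. This proves both error bounds.
\end{proof}

\subsection{A test based on one basis and commutators}

We estimate $G(V)$ by
$$\widehat G(V)=\langle\widehat C_1,\widehat C_2\rangle-\sum_{l=1}^q\langle\widehat C_1[v_l],\widehat C_2[v_l]\rangle$$
and denote a minimizer of $\widehat G$ by $\widehat V$. An unbiased estimator of $Q(V)$ is
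$$\widehat Q(V)=\sum_{l,l'=1}^q\Big\langle\big[\widehat C_3[v_l],\widehat C_4[v_{l'}]\big],\big[\widehat C_5[v_l],\widehat C_6[v_{l'}]\big]\Big\rangle .$$
A splitting into four subsamples was also used by \citet{TM} in the case of two groups. The following two results are proved in Sections \ref{a2} and \ref{a3}.

\begin{prop}\label{unif}
If $n\ge\sqrt q$, then with probability at least $1-\alpha/2$
$$\sup_V|\widehat G(V)-G(V)|\le Kpq\Big(\frac{\sqrt q}{n}+\sqrt{\frac{q}{pn}}\Big).$$
\end{prop}

\begin{prop}\label{varQ}
Let $s_n=pq^{3/2}/n+p^2q/n^2$. For every fixed $V$ we have
$$\Var\widehat Q(V)\le32s_nQ(V)+256s_n^2 .$$
\end{prop}

We reject $H_0$ whenever
\begin{equation}\label{test2}
\widehat G(\widehat V)>\delta^2pq/4\qquad\text{or}\qquad\widehat Q(\widehat V)>16\sqrt{2/\alpha}\;s_n .
\end{equation}

\begin{thm}\label{up2}
Let $p^{-1/4}\le\delta\le1/2$. The test \eqref{test2} solves \eqref{hyp} if
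\begin{equation}\label{N2}
N\ge K\Big(\frac{\sqrt q}{\delta^2}+\frac{(\log p)^{3/2}}{\delta^2}\sqrt{\frac pq}+\frac{(\log p)^3}{\delta^4\sqrt q}\Big).
\end{equation}
\end{thm}

\begin{proof}
Since $n\ge K\sqrt q/\delta^2$ and $\sqrt q/p\le p^{-1/2}\le\delta^2$, we have $q/(pn)\le\delta^4/K$. By Proposition \ref{unif} the event $\sup_V|\widehat G(V)-G(V)|\le\delta^2pq/4$ has probability at least $1-\alpha/2$. We condition on the first two groups and assume that this event occurs.

Under $H_0$, Proposition \ref{decomp} gives $\widehat G(\widehat V)\le\delta^2pq/4$ and $Q(\widehat V)=0$. By Proposition \ref{varQ} and Chebyshev's inequality the test rejects with conditional probability at most $\alpha/2$.

Under $H_1$, suppose that $\widehat G(\widehat V)\le\delta^2pq/4$. Then $G(\widehat V)\le\delta^2pq/2$, and Proposition \ref{decomp} implies $J(\widehat V)\ge\delta^2pq/2$. By Proposition \ref{stab},
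$$Q(\widehat V)\ge c\,\delta^4pq^2/(\log p)^3 .$$
The last two terms in \eqref{N2} ensure that this exceeds any prescribed multiple of $s_n$ if $K$ is large. Proposition \ref{varQ} then shows that $\widehat Q(\widehat V)\ge Q(\widehat V)/2>16\sqrt{2/\alpha}\,s_n$ with conditional probability at least $1-\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (b) and (c)]
Note that $\psi(p,q)=\min\big\{p/q,\max\{\sqrt q,\sqrt{p/q}\}\big\}$. If $\delta\ge p^{-1/4}$, then $\log(1/\delta)\le\log p$ and $\delta^{-4}/\sqrt q\le\delta^{-2}\sqrt{p/q}$. Thus (b) follows by choosing the better of the two tests.

In case (c), Theorem \ref{up1} gives $N^*\le K_\delta\,p/q$, which suffices if $p<\delta^{-4}$. Otherwise Theorem \ref{up2} applies as well, and the right-hand side of \eqref{N2} is at most $K_\delta\sqrt q$.
\end{proof}

\begin{Remark}
An unknown mean is removed by passing to the differences $(X_{2i}-X_{2i-1})/\sqrt2$. The thresholds in \eqref{test1} and \eqref{test2} use $\delta$ and the bound $\|C\|_\infty\le1$. We do not know whether the sample sizes in Theorem \ref{main} can be attained in polynomial time, nor whether a logarithmic factor is necessary for small $q$.
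\end{Remark}

\section{Lower bounds}\label{sec4}

\subsection{Auxiliary results}

For orthonormal vectors $v,w$ we put
$$\sigma_0=vv^\top-ww^\top,\qquad\sigma_1=vw^\top+wv^\top .$$
These matrices anticommute. Our first result shows that it is hard to notice a replacement of $\sigma_0$ by $\sigma_1$ if the plane spanned by $v$ and $w$ is unknown.

Fix $x_0\in(0,1/2]$. Let $a$ be a random symmetric $h\times h$ matrix with $\|a\|_\infty\le1$ that has the same distribution as $-a$, and let $a'$ be an independent copy. We call $a$ \emph{$(\kappa_1,\kappa_2)$-diffuse}, where $\kappa_1\ge0$ and $\kappa_2\ge1$, if the function
$$\Phi_a(z_1,z_2)=\E\exp\Big(\frac N2\sum_{r\ge1}\frac{z_1^r+z_2^r}{r}\tr\big((aa')^r\big)\Big)$$
satisfies $|\Phi_a(z_1,z_2)|\le\exp(\kappa_1x+\kappa_2^2x^2)$ for all complex $z_1,z_2$ with $|z_1|,|z_2|\le x\le x_0$.

\begin{prop}\label{pair}
Let $a$ and $b$ be $(\kappa_1,\kappa_2)$-diffuse, let $(v,w)$ be a uniformly distributed orthonormal pair in $\R^m$, $m\ge2$, and assume that $a$, $b$ and $(v,w)$ are independent. For $i=0,1$ define
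$$\Delta_i=\theta\big[(a\otimes\sigma_0)\oplus(b\otimes\sigma_i)\big],\qquad P_i=\E\big[\mathcal N(0,I+\Delta_i)^{\otimes N}\big].$$
There are constants $c,K$ depending only on $x_0$ such that, if $0<\theta\le c$ and $\kappa_2^2\theta^4\le cm$, then
$$\TV(P_0,P_1)\le K(\kappa_1+\kappa_2)^2\,\theta^4/m^2 .$$
\end{prop}

The power $m^{-2}$ is essential, because the bound will be added up over a number of steps proportional to $m$. In our application the eigenvectors of $a$ are shared with other parts of the data, so we have to control their posterior distribution. A probability measure $\nu$ on $SO(h)$ is called \emph{regular} if
\begin{itemize}
\item[(R1)] it is invariant under changing the signs of any two columns;
\item[(R2)] under $\nu\otimes\nu$ we have $\E e^{\lambda(f-\E f)}\le e^{4\lambda^2/h}$ for all $\lambda\in\R$ and all functions $f$ on $SO(h)^2$ that are $1$-Lipschitz for the Hilbert-Schmidt distance.
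\end{itemize}

\begin{prop}\label{post}
Let $h\ge8$, and let $S_1,\dots,S_n$ be diagonal $h\times h$ matrices with diagonal entries $\pm1$ and $\sum_iS_i=0$. Let $U$ be uniform on $SO(h)$ and, given $U$, let $x_i\sim\mathcal N(0,I+\theta US_iU^\top)$ be independent. Denote by $\nu$ the conditional distribution of $U$ given $x_1,\dots,x_n$. There is an absolute constant $c$ such that, if $0<\theta\le c$ and $\theta^2n\le ch$, then there exists a regular measure $\widetilde\nu$, depending on $x_1,\dots,x_n$, with $\E\,\TV(\nu,\widetilde\nu)\le2e^{-h}$. The uniform distribution is regular.
\end{prop}

\begin{prop}\label{traces}
There are absolute constants $x_0\in(0,1/2]$ and $K$ with the following property. Let $h\ge8$, let $U$ have a regular distribution, and let $\varepsilon$ be an independent random sign. Then for each $s\in\{-1,1\}^h$ the matrix $\varepsilon U\diag(s)U^\top$ is $(N\kappa(s),KN)$-diffuse, where the numbers $\kappa(s)$ satisfy $2^{-h}\sum_s\kappa(s)^2\le K$.
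\end{prop}

These propositions are proved in Sections \ref{a4}--\ref{a6}. From now on $x_0$ is the constant of Proposition \ref{traces}.

\subsection{Proof of Theorem \ref{main} (a)}

Put $\theta=7\delta$ and $t=N\theta^2$. The constant $\delta_0$ is chosen so small that $\theta<1$ and $\theta$ meets the requirements of Propositions \ref{pair} and \ref{post}.

\medskip\noindent\emph{Step 1: a chain of priors.}
Let $(d,d')$ be either $(p,q)$ or $(q,p)$, and write operators on $\R^{d'}\otimes\R^d$ in this order. Put $L=\max\{1,\lfloor d/4\rfloor\}\ge d/8$ and $h=\lfloor d'/2\rfloor\ge d'/3$. We split $\R^{d'}$ into two copies of $\R^h$. If $d'$ is odd, the remaining coordinate is left unperturbed and plays no role.

Let $v_1,w_1,\dots,v_L,w_L$ be a uniformly distributed orthonormal system in $\R^d$, and let $\sigma_0^l,\sigma_1^l$ be the matrices belonging to $(v_l,w_l)$. Let $(a_l)$ and $(b_l)$ be two random families, each consisting of $L$ commuting symmetric orthogonal $h\times h$ matrices. The two families and the orthonormal system are independent. For $k=0,\dots,L$ define
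$$\Sigma_k=I+\theta\sum_{l\le k}\big[(a_l\otimes\sigma_0^l)\oplus(b_l\otimes\sigma_1^l)\big]+\theta\sum_{l>k}\big[(a_l\otimes\sigma_0^l)\oplus(b_l\otimes\sigma_0^l)\big].$$
The summands act on orthogonal subspaces, so $0\le\Sigma_k/2\le I$. The operator $\Sigma_0/2$ is weakly separable.

We claim that $\Sigma_L/2$ satisfies $H_1$. Let $\Delta=\Sigma_L-I$, so that $\|\Delta\|_2^2=4\theta^2Lh$. For a unit vector $f\in\R^d$ put $\omega_l(f)=(f^\top v_l)^2+(f^\top w_l)^2$. We have $(f^\top\sigma_0^lf)^2+(f^\top\sigma_1^lf)^2=\omega_l(f)^2$ and $\sum_l\omega_l(f)\le1$. By the triangle inequality, the diagonal block of $\Delta$ belonging to $f$ satisfies
$$\|\Delta[f]\|_2^2=\theta^2\Big\|\sum_l(f^\top\sigma_0^lf)\,a_l\oplus(f^\top\sigma_1^lf)\,b_l\Big\|_2^2\le\theta^2h\Big(\sum_l\omega_l(f)\Big)^2\le\theta^2h\sum_l\omega_l(f).$$
The sum of the right-hand side over any orthonormal basis of $\R^d$ is $2\theta^2Lh$. In every such basis the off-diagonal blocks of $\Sigma_L/2$ therefore have total squared norm at least
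\begin{equation}\label{far}
\theta^2Lh/2\ge\theta^2pq/48\ge\delta^2pq ,
\end{equation}
which proves the claim.

Let $\mathbb P_k=\E[\mathcal N(0,\Sigma_k)^{\otimes N}]$. Since the common factor $1/2$ is immaterial, no test solves \eqref{hyp} if $\TV(\mathbb P_0,\mathbb P_L)<1-2\alpha$.

\medskip\noindent\emph{Step 2: one link of the chain.}
To compare $\mathbb P_{k-1}$ and $\mathbb P_k$ we reveal the pairs $(v_l,w_l)$, $l\ne k$. We condition on them and on the components of the data in the corresponding planes. These objects have the same distribution under both priors.

The orthogonal complement of the planes has dimension $m=d-2(L-1)\ge\max\{2,d/2\}$, and $(v_k,w_k)$ is conditionally uniform in it. Given all parameters, the remaining components of the data are independent of the revealed ones. Their covariance is $I+\Delta_0$ under the first prior and $I+\Delta_1$ under the second, with $\Delta_i$ as in Proposition \ref{pair} and $(a,b)=(a_k,b_k)$. The likelihood of the revealed data factorizes over the two copies of $\R^h$, so $a_k$, $b_k$ and $(v_k,w_k)$ are conditionally independent.

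Hence $\TV(\mathbb P_{k-1},\mathbb P_k)$ is at most the expectation of $\TV(P_0,P_1)$, computed with the conditional distributions of $a_k$ and $b_k$.

\medskip\noindent\emph{Step 3: the bound $\sqrt{p/q}$.}
Take $(d,d')=(p,q)$, and let all $a_l,b_l$ be diagonal with independent random signs as entries. The conditioning in Step 2 does not affect $a_k$ and $b_k$. We have $\Phi_a=(e^{\zeta'}\cosh\zeta)^h$, where $\zeta$ and $\zeta'$ are the sums of $N(z_1^r+z_2^r)/(2r)$ over odd and even $r$, respectively. For $|z_1|,|z_2|\le x\le1/2$ we get $|\zeta|\le2Nx$ and $|\zeta'|\le Nx^2$, so $|\Phi_a|\le\exp(3hN^2x^2)$. Thus $a_k$ and $b_k$ are $(0,N\sqrt{3h})$-diffuse. If $qt^2\le cp$, Proposition \ref{pair} gives
$$\TV(\mathbb P_0,\mathbb P_L)\le L\cdot Kht^2/m^2\le Kqt^2/p .$$
Consequently no test solves \eqref{hyp} if $t\le c\sqrt{p/q}$.

\medskip\noindent\emph{Step 4: the bound $\min\{\sqrt q,p/q\}$.}
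By Step 3 we may assume that $p$ exceeds a constant depending on $\alpha$, and in particular that $p\ge16$. Let $t\le c\min\{\sqrt q,p/q\}$ and take $(d,d')=(q,p)$. Put
$$a_l=\varepsilon_l\,U\diag(s^l)\,U^\top ,$$
where $U$ is uniform on $SO(h)$, $s^l$ is uniform on $\{-1,1\}^h$, $\varepsilon_l$ is a random sign, and all these variables are independent. Let $(b_l)$ be an independent copy of $(a_l)$. In Step 2 we additionally reveal all vectors $s^l$ and the signs $\varepsilon_l$, $l\ne k$, for both families.

Express the revealed data in the eigenvectors of the matrices $\sigma_0^l$ or $\sigma_1^l$ that act on them. In each copy of $\R^h$ they then consist of $n=2N(L-1)\le Nq/2$ vectors as in Proposition \ref{post}, with the matrices $S_i=\pm\varepsilon_l\diag(s^l)$ occurring in opposite pairs. The condition $\theta^2n\le ch$ holds because $t\le cp/q$. We may therefore replace the posterior distributions of the two rotations by regular measures, at an expected cost of at most $Ke^{-h}$ in total variation.

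These regular measures do not depend on the sign vectors with index $k$. We apply Proposition \ref{traces} to $a_k$ and $b_k$, and then Proposition \ref{pair} with the larger of the two values of $\kappa_1$. Its condition on $\kappa_2$ holds because $t^2\le cq$. Averaging over the sign vectors with index $k$ gives $\TV(\mathbb P_{k-1},\mathbb P_k)\le Ke^{-h}+Kt^2/q^2$, and hence
$$\TV(\mathbb P_0,\mathbb P_L)\le Kpe^{-p/3}+Kt^2/q<1-2\alpha .$$
Since $\psi(p,q)=\max\big\{\sqrt{p/q},\min\{\sqrt q,p/q\}\big\}$, the proof is complete. \qed

\begin{Remark}
The one-sided hypothesis $\min_VG(V)=0$ corresponds to the partial separability of \citet{ZOP}. Suppose that in Step 4 we use an independent rotation for each $l$. Then $\Sigma_0/2$ still satisfies this hypothesis, and $\Sigma_L/2$ satisfies $\min_VG(V)\ge\delta^2pq$ by \eqref{far}. The posterior distribution of the $k$th rotation is now uniform, so the restriction $t\le cp/q$ is not needed. For $p\ge16$ and $\delta\le\delta_0$ the one-sided problem therefore requires $c\sqrt q/\delta^2$ observations. On a square grid, testing for one common basis thus needs at least $c\sqrt p/\delta^2$ surfaces, whereas $K\delta^{-2}\log(1/\delta)$ surfaces suffice to test for both bases together.
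\end{Remark}

\appendix
\section{Technical results and proofs}\label{app}

\subsection{Proof of Proposition \ref{stab}}\label{a1}

If $Q=0$ the matrices commute and $J=0$, so we assume $Q>0$. We first find approximate joint eigenvectors in a larger space, and then select an orthonormal basis.

\medskip\noindent\emph{Step 1.} We show that for every $\beta>\sqrt{8pQ\log p}$ there are an isometry $Z:\R^p\to\R^{p'}$ and diagonal matrices $\Lambda_1,\dots,\Lambda_q$ with
\begin{equation}\label{dil}
\sum_l\|ZA_l-\Lambda_lZ\|_2^2\le\beta .
\end{equation}
The construction is a sequence of weak measurements in the sense of quantum theory. The use of entropy to control such measurements goes back to \citet{Lin}.

Let $\tau>0$ be small, $M_0=I$ and $M_{m+1}=Y_{m+1}M_m$. Here the $Y_m$ are independent copies of $Y=\cos(\tau A_l)+\varepsilon\sin(\tau A_l)$, with a uniform index $l$ and an independent random sign $\varepsilon$. As $Y^2=I+\varepsilon\sin(2\tau A_l)$, the positive definite matrices $R_m=M_m^\top M_m$ form a martingale, and $\E M_m^\top M_m=\E M_mM_m^\top=I$. Put $\rho_m=R_m/\tr R_m$, $x_{m,l}=\tr(\rho_mA_l)$ and
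$$v_m=\E\sum_l\|M_m(A_l-x_{m,l}I)\|_2^2,\qquad e_m=\E\sum_l\big\|[A_l,M_m]\big\|_2^2 .$$

The map $\Psi(B)=\E[YBY]$ is an average of $q$ maps. In an eigenbasis of $A_l$, with eigenvalues $\lambda_i$, the $l$th of them multiplies $B_{ij}$ by $\cos(\tau(\lambda_i-\lambda_j))$. So $\Psi$ is a self-adjoint contraction with $\langle B,B-\Psi B\rangle\le\frac{\tau^2}{2q}\sum_l\|[A_l,B]\|_2^2$. Since $1-y^m\le m(1-y)$ on $[-1,1]$, we obtain
\begin{equation}\label{em}
e_m=2\sum_l\langle A_l,A_l-\Psi^mA_l\rangle\le m\tau^2Q/q .
\end{equation}

Next let $\phi_m=\E\big[\tr R_m\,(\log p+\tr(\rho_m\log\rho_m))\big]$, which lies in $[0,p\log p]$. By the martingale property,
$$\phi_{m+1}-\phi_m=\E\big[\tr R_{m+1}\cdot\tr\big(\rho_{m+1}(\log\rho_{m+1}-\log\rho_m)\big)\big].$$
For positive definite $\rho,\rho'$ of trace one and symmetric $B$, the Gibbs variational principle and the Golden-Thompson inequality give
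$$\tr\big(\rho'(\log\rho'-\log\rho)\big)\ge\tr(\rho'B)-\log\tr(\rho e^B).$$
We fix $M=M_m$ and the index $l$ of the next step, and write $A=A_l-x_{m,l}I$, so that $\tr(R_mA)=0$. Taking $B=\varepsilon\tau A$ and averaging over $\varepsilon$, we find that the conditional contribution to $\phi_{m+1}-\phi_m$ is at least
$$2\tau^2\tr(M^\top AMA)-\tfrac12\tau^2\|MA\|_2^2-O(\tau^3)\tr R_m .$$
The constant in $O(\tau^3)$ depends only on $\max_l\|A_l\|_\infty$. The identity
$$2\tr(M^\top AMA)=\|AM\|_2^2+\|MA\|_2^2-\|[A,M]\|_2^2$$
now yields
$$\phi_{m+1}-\phi_m\ge\frac{\tau^2}{q}\Big(\frac{v_m}2-e_m\Big)-O(p\tau^3).$$

We sum over $m<m_0$, where $m_0\tau^2/q=T:=\sqrt{2p\log p/Q}$, use \eqref{em}, and let $m_0\to\infty$. This gives
$$\min_{m<m_0}v_m\le\frac{2p\log p}{T}+TQ+o(1)=\sqrt{8pQ\log p}+o(1).$$
Choose $\tau$ and $m$ with $v_m\le\beta$. The first $m$ steps have finitely many outcomes $\omega$. Let $Z$ be the vertical stack of the matrices $\sqrt{\mathbb P(\omega)}\,M_m(\omega)$, and let $\Lambda_l$ equal $x_{m,l}(\omega)I$ on the block $\omega$. Then $Z^\top Z=I$ and \eqref{dil} holds.

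\medskip\noindent\emph{Step 2.} For an orthogonal projection $\Pi$ on $\R^{p'}$ define
$$\Omega(\Pi)=\sum_l\big\|[\Lambda_l,\Pi]\big\|_2^2=2\sum_l\|(I-\Pi)\Lambda_l\Pi\|_2^2=2\sum_l\big\{\tr(\Pi\Lambda_l^2)-\tr(\Pi\Lambda_l\Pi\Lambda_l)\big\}.$$
By \eqref{dil} the projection $\Pi_p=ZZ^\top$ satisfies $\Omega(\Pi_p)\le2\beta$.

We use the sampling scheme for determinantal processes of \citet{HKPV}. Given a projection $\Pi=\Pi_r$ of rank $r$, choose a coordinate $i$ with probability $\Pi_{ii}/r$. Let $z_r$ be the $i$th column of $\Pi$ divided by $\sqrt{\Pi_{ii}}$, and put $y_{r,l}=(\Lambda_l)_{ii}$ and $\Pi_{r-1}=\Pi-z_rz_r^\top$. Conditionally on $\Pi$,
\begin{equation}\label{dpp}
\E\,z_rz_r^\top=\Pi/r,\qquad\E\sum_l\|(\Lambda_l-y_{r,l}I)z_r\|^2=\Omega(\Pi)/r .
\end{equation}
Expanding the traces gives
$$\tfrac12\big\{\Omega(\Pi_{r-1})-\Omega(\Pi)\big\}=\sum_l\big\{z_r^\top\Lambda_l^2z_r-(z_r^\top\Lambda_lz_r)^2\big\}-2\sum_l\|(I-\Pi)\Lambda_lz_r\|^2 .$$
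The $l$th term of the first sum is at most $\|(\Lambda_l-y_{r,l}I)z_r\|^2$. By \eqref{dpp} this sum has conditional mean at most $\Omega(\Pi)/r$, and the subtracted term has conditional mean exactly $\Omega(\Pi)/r$. Hence $\E\,\Omega(\Pi_r)\le2\beta$ for all $r$.

The vectors $u_r=Z^\top z_r$ form an orthonormal basis of $\R^p$ with $Zu_r=z_r$. Therefore
\begin{align*}
J\le\E\sum_{r,l}\|(A_l-y_{r,l}I)u_r\|^2
&\le2\sum_l\|ZA_l-\Lambda_lZ\|_2^2+2\,\E\sum_{r,l}\|(\Lambda_l-y_{r,l}I)z_r\|^2\\
&\le2\beta+4\beta\sum_{r=1}^p\frac1r\le(6+4\log p)\beta .
\end{align*}
Letting $\beta$ decrease to $\sqrt{8pQ\log p}$ completes the proof. \qed

\subsection{Proof of Proposition \ref{unif}}\label{a2}

By \eqref{var2} with $C'=0$, the error of $\langle\widehat C_1,\widehat C_2\rangle$ is at most $K(\sqrt{pq/n}+pq/n)$ with probability at least $1-\alpha/4$. This is within the asserted bound. It remains to show that, with probability at least $1-\alpha/4$, the function
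$$f(v)=\langle\widehat C_1[v],\widehat C_2[v]\rangle-\|C[v]\|_2^2$$
satisfies
\begin{equation}\label{fv}
|f(v)|\le K\big(p\sqrt q/n+\sqrt{pq/n}\big)
\end{equation}
for all unit vectors $v$.

On each great circle $f$ is a trigonometric polynomial of degree four, so its derivative is bounded by $4\sup|f|$. Hence $\sup|f|$ is at most twice the maximum of $|f|$ over a geodesic $1/8$-net, which can be chosen with at most $K^q$ points. It therefore suffices to prove \eqref{fv} for fixed $v$ outside an event of probability $8e^{-x}$, where $x$ is a large multiple of $q$.

Put $W_i=\widehat C_i[v]-C[v]$, so that $f(v)=\langle W_1+W_2,C[v]\rangle+\langle W_1,W_2\rangle$. We use \eqref{bern} with operators of the form $M\otimes vv^\top$. It bounds the first term by $K(\sqrt{pq/n}+q/n)$.

Applying \eqref{bern} with $M=uu^\top$ on a $1/4$-net of the unit sphere of $\R^p$, and using $q\le p$, we get $\|W_1\|_\infty\le K(p/n+\sqrt{p/n})$. This implies $\|W_1\|_2\le Kp/\sqrt n$. Indeed, for $n\ge p$ we use $\|W_1\|_2\le\sqrt p\,\|W_1\|_\infty$. For $n<p$ we use $\|W_1\|_2\le\sqrt n\,\|\widehat C_1[v]\|_\infty+\sqrt p$, which holds because $\widehat C_1[v]$ has rank at most $n$.

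Conditionally on $W_1$, a further application of \eqref{bern} gives
$$|\langle W_1,W_2\rangle|\le K\big(p\sqrt q/n+pq/n^2+q\sqrt p/n^{3/2}\big).$$
As $n\ge\sqrt q$ and $q\le p$, these bounds imply \eqref{fv}. \qed

\subsection{Proof of Proposition \ref{varQ}}\label{a3}

For families $A=(A_l)$ and $B=(B_l)$ of $q$ matrices let $\mathcal B(A,B)=([A_l,B_{l'}])_{l,l'}$. Put $A_l=C[v_l]$ and $W^i=(\widehat C_i[v_l]-A_l)_l$. Then
$$\widehat Q=\big\langle\mathcal B(A+W^3,A+W^4),\,\mathcal B(A+W^5,A+W^6)\big\rangle ,$$
and $\widehat Q-Q$ is a sum of $15$ uncorrelated terms, each multilinear in a nonempty subset of the $W^i$.

By \eqref{var} we have $\E\langle W^i,M\rangle^2\le\eta\|M\|^2$ for every family $M$, where $\eta=2/n$. The second moment of a term therefore does not decrease if we successively replace each $W^i$ by $\sqrt\eta\,\Gamma^i$, where the $\Gamma^i$ are independent families with independent standard normal entries.

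We use two facts. First, since $\|A_l\|_\infty\le1$, the linear maps $\mathcal B(\cdot,A)$ and $\mathcal B(A,\cdot)$ have operator norm at most $2\sqrt q$. Their domain has dimension $qp^2$. Secondly, for a standard Gaussian matrix $\Gamma$ and a fixed matrix $M$ we have
$$\E\|[\Gamma,M]\|_2^2=2p\|M\|_2^2-2(\tr M)^2\le2p\|M\|_2^2 .$$
This gives $\E\langle\mathcal B(\Gamma^3,\Gamma^4),R\rangle^2\le2p\|R\|^2$ for every fixed array $R$, and $\E\|\mathcal B(\Gamma^5,\Gamma^6)\|^2\le2p^3q^2$. We obtain the following bounds.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
random arguments & number of terms & second moment of each\\
\hline
one & 4 & $4\eta qQ$\\
two, in the same factor & 2 & $2\eta^2pQ$\\
two, in different factors & 4 & $16\eta^2p^2q^3$\\
three & 4 & $8\eta^3p^3q^2$\\
four & 1 & $4\eta^4p^4q^2$\\
\hline
\end{tabular}
\end{center}
The total is at most $32s_nQ+256s_n^2$. \qed

\subsection{Proof of Proposition \ref{pair}}\label{a4}

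We may assume $\kappa_1\theta^2\le cm$, because otherwise the assertion is trivial. We expand likelihood ratios in Hermite polynomials, as in the low-degree method [see \citet{KWB}].

For symmetric $\Delta$ with $\|\Delta\|_\infty<1$, let $\ell_\Delta$ be the density of $\mathcal N(0,I+\Delta)^{\otimes N}$ with respect to the standard Gaussian measure. In $L^2$ of that measure, a Gaussian integration gives $\langle\ell_\Delta,\ell_{\Delta'}\rangle=\det(I-\Delta\Delta')^{-N/2}$.

The Hermite coefficients of $\ell_\Delta$ have the generating function $\xi\mapsto\exp(\xi^\top(I_N\otimes\Delta)\xi/2)$. Thus the components of odd order vanish, and the component $\ell_\Delta^{(k)}$ of order $2k$ is a linear function of $\Delta^{\otimes k}$. It follows that $\langle\ell_\Delta^{(k)},\ell_{\Delta'}^{(k)}\rangle$ is the coefficient of $z^k$ in $\det(I-z\Delta\Delta')^{-N/2}$.

We have $\E\Delta_0^{\otimes k}=\E\Delta_1^{\otimes k}$ for $k\le3$. For odd $k$ both sides vanish by symmetry. For $k=2$ the terms containing both $a$ and $b$ vanish, and $\sigma_1$ has the same distribution as $\sigma_0$, as one sees by passing to the pair $(v\pm w)/\sqrt2$. Consequently
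\begin{equation}\label{tail}
2\,\TV(P_0,P_1)\le\sum_{i=0,1}\Big(\sum_{k\ge4}c_{k,i}\Big)^{1/2},\qquad c_{k,i}=\big\|\E\,\ell^{(k)}_{\Delta_i}\big\|^2=\E\big\langle\ell^{(k)}_{\Delta_i},\ell^{(k)}_{\Delta_i'}\big\rangle ,
\end{equation}
where primes denote independent copies.

Let $\varrho=\|(v,w)^\top(v',w')\|_\infty^2\le1$. It is bounded by a sum of four squared inner products of independent uniform unit vectors. Each of these has $k$th moment at most $(2k/m)^k$, so $(\E\varrho^k)^{1/k}\le\min\{1,8k/m\}$.

Each product $\sigma_i\sigma_i'$ has at most two nonzero eigenvalues, and their moduli are at most $\varrho$. Conditionally on the two pairs, the expectation of $\det(I-z\Delta_i\Delta_i')^{-N/2}$ therefore has the form
$$\Phi_a(z\theta^2\zeta_1,z\theta^2\zeta_2)\,\Phi_b(z\theta^2\zeta_3,z\theta^2\zeta_4),\qquad|\zeta_j|\le\varrho .$$
We apply Cauchy's estimate on the circle $|z|=x/(\theta^2\varrho)$, where $x=\min\{x_0,k/\kappa_1,\sqrt k/\kappa_2\}$. On this circle the product is bounded by $e^{4k}$. Hence
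$$c_{k,i}^{1/k}\le K\theta^2\min\Big\{1,\frac km\Big\}\max\Big\{1,\frac{\kappa_1}k,\frac{\kappa_2}{\sqrt k}\Big\}.$$

The right-hand side is at most $K\theta^2\max\{1,\kappa_1/m,\kappa_2/\sqrt m\}\le1/2$. It is also at most $Kk\theta^2(\kappa_1+\kappa_2)/m$. Using the second bound for four factors and the first for the remaining $k-4$ factors, we obtain
$$c_{k,i}\le Kk^42^{-k}\big(\theta^2(\kappa_1+\kappa_2)/m\big)^4 .$$
The assertion now follows from \eqref{tail}. \qed

\subsection{Proof of Proposition \ref{post}}\label{a5}

We use the following known facts [see Section 4.4 and Appendix F of \citet{AGZ}]. With the metric induced by the Hilbert-Schmidt inner product, $SO(h)$ has Ricci curvature $(h-2)/4$. Suppose that the second derivative of a smooth function $F$ along unit speed geodesics is at most $(h-2)/4-\varkappa$, where $\varkappa>0$. Then, by the Bakry-\'Emery criterion, tensorization and Herbst's argument, every $1$-Lipschitz function $f$ satisfies $\E e^{\lambda(f-\E f)}\le e^{\lambda^2/(2\varkappa)}$ under products of the measure with density proportional to $e^F$.

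For $h\ge8$, property (R2) therefore holds whenever this second derivative is at most $h/16$. In particular, the uniform distribution is regular.

\medskip
Put $\theta'=\theta/(1-\theta^2)$. As $(I+\theta S_i)^{-1}=(I-\theta S_i)/(1-\theta^2)$, the density of $\nu$ at $U=(u_1,\dots,u_h)$ is proportional to
$$\exp\Big(\frac{\theta'}2\sum_{j=1}^hu_j^\top M_ju_j\Big),\qquad M_j=\sum_{i=1}^n(S_i)_{jj}\,x_ix_i^\top .$$
Define $Y(U)=(M_1u_1,\dots,M_hu_h)$. For the true value of $U$ the vectors $\xi_i=U^\top x_i$ are independent with distributions $\mathcal N(0,I+\theta S_i)$, and
$$U^\top M_jU=\sum_i(S_i)_{jj}\,\xi_i\xi_i^\top,\qquad U^\top Y(U)=\sum_i\xi_i\xi_i^\top S_i .$$
Since $\sum_iS_i=0$, the means of these $h+1$ matrices have operator norm at most $\theta n\le\sqrt{hn}$. Their bilinear forms at fixed unit vectors are sums of $n$ independent variables with bounded sub-exponential norms. Bernstein's inequality and a union bound over two $1/4$-nets show that, with probability at least $1-e^{-h}$,
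\begin{equation}\label{good}
\max_j\|M_j\|_\infty\le\mu\qquad\text{and}\qquad\|Y(U)\|_\infty\le\mu ,\qquad\text{where }\mu=K(h+\sqrt{hn}).
\end{equation}
If $c$ is small enough, our assumptions imply $6\theta'\mu\le h/16$.

If the first inequality in \eqref{good} fails, we let $\widetilde\nu$ be the uniform distribution. Otherwise consider the quadratic form
$$F(U)=\frac{\theta'}2\sum_ju_j^\top(M_j+2\mu I)u_j$$
on $\R^{h\times h}$. Its Hessian lies between $\theta'\mu I$ and $3\theta'\mu I$, and $\nu$ has density proportional to $e^F$ on $SO(h)$. The gradient $\nabla F(U)=\theta'(Y(U)+2\mu U)$ may have a large operator norm at atypical points, so we truncate it. With $F^*$ the convex conjugate of $F$, define
$$\widetilde F(U)=\max\big\{\langle Z,U\rangle-F^*(Z)\;\big|\;\|Z\|_\infty\le3\theta'\mu\big\},$$
and let $\widetilde\nu$ have density proportional to $e^{\widetilde F}$.

The function $F^*$ is strongly convex with modulus $(3\theta'\mu)^{-1}$. Hence the maximizer $Z=\nabla\widetilde F(U)$ is a $3\theta'\mu$-Lipschitz function of $U$, and $\|\nabla\widetilde F\|_\infty\le3\theta'\mu$. Consider a geodesic $Ue^{sB}$ with $B^\top=-B$ and $\|B\|_2=1$. The second derivative of $\widetilde F$ along it is at most
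$$3\theta'\mu\|B\|_2^2+3\theta'\mu\|B^2\|_1=6\theta'\mu\le h/16 .$$
To be precise, this applies to the mollifications of $\widetilde F$ in $\R^{h\times h}$, which satisfy the same two gradient bounds, and (R2) passes to the limit. Property (R1) holds because $F$ and the operator norm are invariant under sign changes of columns. Thus $\widetilde\nu$ is regular.

Finally, $\widetilde F\le F$, with equality at every $U\in SO(h)$ with $\|Y(U)\|_\infty\le\mu$. So $\widetilde\nu$ dominates the restriction of $\nu$ to this set, and
$$\TV(\nu,\widetilde\nu)\le\nu\big(\|Y(\cdot)\|_\infty>\mu\big).$$
The expectation of the right-hand side is the probability that the second inequality in \eqref{good} fails. Adding the probability that the first one fails gives the bound $2e^{-h}$. \qed

\subsection{Proof of Proposition \ref{traces}}\label{a6}

Let $U'$ be an independent copy of $U$, and put $a=U\diag(s)U^\top$ and $a'=U'\diag(s)U'^\top$. The random signs $\varepsilon,\varepsilon'$ only affect the signs of the traces $y_r=\tr((aa')^r)$ and can be ignored below. Let $m_r(s)$ be the expectation of $y_r$ for fixed $s$. The main task is to show that, for uniformly distributed $s$,
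\begin{equation}\label{mr}
\E\,m_r(s)^2\le K^r,\qquad r\ge1 .
\end{equation}

We have $y_r=\sum_js_jw_{j,r}$, where $w_{j,r}=u_j^\top a'(aa')^{r-1}u_j$. Let $\gamma_r=\max_j\|w_{j,r}\|_{L^4}$, the norm being taken with respect to $(s,U,U')$. For given $r$ we write the expectation of $w_{j,r}$ for fixed $s$ as $f_j+s_jg_j$, where $f_j$ and $g_j$ are functions of $s$ that do not depend on $s_j$. Then
\begin{equation}\label{split}
m_r=\sum_js_jf_j+\sum_jg_j .
\end{equation}

Let $z$ be a column of $U$ or $U'$ other than $u_j$, and let $W$ be a product of at most $2r$ factors $a$ and $a'$. For fixed $s$, the variable $u_j^\top Wz$ has mean zero by (R1), because we can change the signs of $z$ and of a third column. It is a $Kr$-Lipschitz function of $(U,U')$. By (R2) its $L^4$-norm is at most $Kr/\sqrt h$.

Let $s^{(k)}$ arise from $s$ by changing the sign of $s_k$. This changes $a$ by $-2s_ku_ku_k^\top$ and $a'$ by $-2s_ku_k'u_k'^\top$. By telescoping, $w_{j,r}(s)-w_{j,r}(s^{(k)})$ is a sum of $2r-1$ terms
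$$2s_k\,(u_j^\top W_1z)(z^\top W_2u_j),\qquad z\in\{u_k,u_k'\},$$
where $W_1$ is formed with $s$ and $W_2$ with $s^{(k)}$. If $z\ne u_j$, such a term has $L^2$-norm at most $Kr^2/h$ for every fixed $s$. The case $z=u_j$ occurs only for $k=j$, and it gives the terms $2s_jw_{j,i}(s)\,w_{j,r-i}(s^{(j)})$ with $1\le i<r$. We conclude that
\begin{align}
|f_j(s)-f_j(s^{(k)})|+|g_j(s)-g_j(s^{(k)})|&\le Kr^3/h\qquad\text{for all $s$ and all }k\ne j,\label{bd}\\
\|g_j\|_{L^2}&\le Kr^3/h+\sum_{i=1}^{r-1}\gamma_i\gamma_{r-i}.\label{gj}
\end{align}

Since $w_{j,r}$ is an odd function of $s$, we have $\E f_j=0$. By \eqref{bd} and the bounded differences inequality, $f_j$ and $g_j-\E g_j$ have $L^4$-norms at most $Kr^3/\sqrt h$. Moreover, $\|w_{j,r}-f_j-s_jg_j\|_{L^4}\le Kr/\sqrt h$ by (R2). Together with \eqref{gj} this gives
$$\gamma_r\le Kr^3/\sqrt h+\sum_{i=1}^{r-1}\gamma_i\gamma_{r-i}.$$
By induction, the numbers $\sqrt h\,\gamma_r$ are dominated by the Taylor coefficients of the solution of $g(x)=K\sum_{r\ge1}r^3x^r+g(x)^2$ with $g(0)=0$. This solution is analytic near zero, so $\gamma_r\le K^r/\sqrt h$. By \eqref{gj} the second sum in \eqref{split} has $L^2$-norm at most $K^r$.

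For the first sum let $\partial_kf=s_k(f(s)-f(s^{(k)}))/2$. For $j\ne k$ we have $\E[s_js_kf_jf_k]=\E[\partial_kf_j\,\partial_jf_k]$. Hence, by \eqref{bd},
$$\E\Big(\sum_js_jf_j\Big)^2\le\sum_j\E f_j^2+h^2(Kr^3/h)^2\le Kr^6 .$$
This proves \eqref{mr}.

By \eqref{mr} there is an absolute constant $x_0\le1/2$ such that $\bar m(s)=\sum_rx_0^{r-1}|m_r(s)|$ satisfies $\E\,\bar m(s)^2\le K$. Now fix $s$ and $x\le x_0$, and put
$$F=\sum_{r\ge1}\frac{x^r}{r}\,|y_r-m_r(s)| .$$
As $y_r$ is a $Kr\sqrt h$-Lipschitz function of $(U,U')$, the function $F$ is $Kx\sqrt h$-Lipschitz, and $\E F\le Kx$ by (R2). A final application of (R2) gives, for $|z_1|,|z_2|\le x$,
$$|\Phi_{\varepsilon a}(z_1,z_2)|\le e^{Nx\bar m(s)}\,\E e^{NF}\le\exp\big(N(\bar m(s)+K)x+K^2N^2x^2\big).$$
This is the assertion with $\kappa(s)=\bar m(s)+K$. \qed

\end{document}
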